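# The Regret of the Multiarmed Bandit Problem with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the arms of a bandit are run on the same random seeds or the same test items, their rewards are dependent. Auer, Cesa-Bianchi, and Fischer observed that their policies tolerate such dependence. We determine how much can be gained from it, assuming that the vectors formed by the $s$-th rewards of the $K$ arms are i.i.d. with an unknown law on $[0,1]^K$. The gain is governed by a number $V\le K$ computed from the covariance matrix. Up to logarithmic factors, the minimax regret after $n\ge K$ plays is
$$\min\{\sqrt{Kn},\;K+K^{3/4}(nV)^{1/4}+\sqrt{nV}\}.$$
A polynomial-time policy attains this rate without knowing $n$ or $V$, and its regret on each instance is logarithmic uniformly over time. We also find the exact constant that replaces the Lai–Robbins constant, for every joint law. It is attained when the horizon is known, and also without the horizon when the optimal allocation is unique. Finally, a policy that is consistent under all forms of dependence between arms never improves on the Lai–Robbins constant.

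**Keywords:** bandit problems, dependent rewards, common random numbers, finite horizon regret

## 1. Introduction

Bandit policies are often used to choose among alternatives that can be tried under identical conditions. Simulated systems can share a seed, and predictors can share a list of test items. What one alternative did on an item then says something about what the others will do. This paper asks how much exploration can be saved in this way when nothing is known in advance about the dependence.

We use the formulation of Auer, Cesa-Bianchi, and Fischer (2002). There is a table of rewards $X_{j,s}\in[0,1]$, with a column for each machine $j\in[K]=\{1,\dots,K\}$, where $K\ge2$, and a row for each $s\ge1$. The $s$-th play of machine $j$ reveals $X_{j,s}$. Column $j$ is i.i.d. with law $P_j$ and mean $\mu_j$. A policy, possibly randomized, that plays machine $j$ a total of $T_j(n)$ times in $n$ plays has *regret*
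$$R_n=\sum_j\Delta_j\,\mathbb E[T_j(n)],\qquad \Delta_j=\mu^*-\mu_j,\quad \mu^*=\max_i\mu_i .$$
For dependent columns this need not equal the shortfall in collected reward, since a future reward may be partly predictable. All our results concern $R_n$.

The case of independent columns is well understood. The minimax regret has order $\sqrt{Kn}$ (Auer, Cesa-Bianchi, Freund, & Schapire, 2002; Audibert & Bubeck, 2009). Call a policy *consistent* on a class of tables if $R_n=o(n^\alpha)$ for every $\alpha>0$ on each table of the class. The best regret of a consistent policy is asymptotic to $\mathcal C_0\ln n$, where
$$\mathcal C_0=\sum_{j:\Delta_j>0}\frac{\Delta_j}{\inf\{D(P_j\|Q_j): Q_j\text{ is a law on }[0,1]\text{ with mean}>\mu^*\}}\tag{1}$$
and $D$ is the Kullback–Leibler divergence (Lai & Robbins, 1985; Burnetas & Katehakis, 1996; Honda & Takemura, 2010). One policy achieves both bounds (Garivier, Hadiji, Ménard, & Stoltz, 2022).

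Auer, Cesa-Bianchi, and Fischer remark at the end of their Section 2 that their bounds for bounded rewards do not need independent columns. They do not ask whether dependence can be exploited. We study that question under *common random numbers*: the rows $X_s=(X_{1,s},\dots,X_{K,s})$ are i.i.d. with an arbitrary unknown law $P$ on $[0,1]^K$. Product laws give back the classical problem.

Paired comparisons have long been used in simulation to select the best system (see, e.g., Kim & Nelson, 2001). The closest work we know is that of Saad, Blanchard, and Verzelen (2023). They bound the cost of identifying the best arm through the pairwise variances $\operatorname{Var}(X_i-X_j)$, and they also consider comparisons with convex combinations of arms. They leave open a sharper lower bound for arbitrary covariance matrices. Regret bounds that use dependence have been obtained from prior information, such as control variates with known means (Verma & Hanawal, 2021) or known bounds on conditional rewards (Gupta, Chaudhari, Joshi, & Yağan, 2021).

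We need no such information, and our bounds can be small even when every pairwise variance is large. Theorem 1 gives a finite-time logarithmic bound in terms of a quantity $V$, which acts as an effective number of machines. Theorem 2 shows that the resulting worst-case rate is optimal, up to logarithmic factors, for all $V$ and $n\ge K$. Theorem 3 shows that, for large $n$, $V$ is the right quantity for each covariance matrix separately. Theorem 4 identifies the constant that replaces (1). Theorem 5 shows that some restriction on the dependence, such as ours, is necessary in order to improve on (1).

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $X=(X_1,\dots,X_K)$ for a generic row, $P_S$ for the marginal of $P$ on $S\subseteq[K]$, and $\mu_j(Q)$ for the mean of $X_j$ under $Q$.

## 2. Main results

For $j\in S\subseteq[K]$ with $|S|\ge2$, let
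$$h(j,S)=\min\Big\{\operatorname{Var}\Big(X_j-\sum_{i\in S\setminus j}\beta_iX_i\Big):\sum_i\beta_i=1\Big\},$$
and define
$$V(A)=\max_{S\subseteq A,\ |S|\ge2}\ \sum_{j\in S}h(j,S),\qquad V=V([K]).$$
We set $V(A)=0$ if $|A|=1$. If the centered rewards are viewed as points of $L^2$, then $V$ is the largest sum of squared altitudes of a simplex spanned by machines.

The quantity $V$ depends only on the covariance matrix $\Sigma$ and is monotone in the semidefinite order. We write $V_\Sigma$ when needed. The machines of $S$ with positive altitude are affinely independent, so
$$V\le\min\{K,\,1+\operatorname{rank}\Sigma\}\cdot\max_{i,j}\operatorname{Var}(X_i-X_j).\tag{2}$$

Our first policy is built on the procedure ESTIMATE of figure 1. It plays a few *pivot* machines often and predicts the others from them. The telescoping estimator comes from multilevel Monte Carlo (Giles, 2008; Peherstorfer, Willcox, & Gunzburger, 2016), and greedily chosen control variates appear in Boyaval and Lelièvre (2010). Here the hierarchy must itself be learned, and the cost of learning it produces the middle term of our rate.

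> **Procedure:** ESTIMATE$(A,\varepsilon,\delta)$. It uses separate sequences of training rows and test rows.
>
> **Initialization:** Let $a=\min A$, $A'=A\setminus a$, and $Y_j=X_j-X_a$. Let $J=\lceil\log_2|A|\rceil$ and $\Lambda=\lceil c_0\ln(K/(\varepsilon\delta))\rceil$, where $c_0$ is a large absolute constant.
>
> **Training:** For $w=1,2,4,\dots$
> 1. Read the first $\Lambda w$ training rows of all machines in $A$.
> 2. Order $A'$ greedily. Given $k$ pivots, fit each $Y_j$ by least squares on a constant and the pivots. Let $\hat\sigma_k^2$ be the largest mean squared residual. A new machine attaining it is the next pivot.
> 3. For $0\le\ell\le J$ let $k_\ell=\min\{2^\ell-1,|A'|\}$ and $\eta_\ell=\hat\sigma^2_{k_\ell}+2^\ell/w$. Let $g_{j,\ell}$ be the fit of $Y_j$ on $k_\ell$ pivots, clipped to $[-1,1]$.
> 4. If $\eta_L\le2w\varepsilon^2$ for some $L$, take the least such $L$ and stop training.
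>
> **Testing:** Let $Z_{j,\ell}=g_{j,\ell+1}-g_{j,\ell}$ for $\ell<L$, and $Z_{j,L}=Y_j-g_{j,L}$. Let $\bar Z_{j,\ell}$ be the average of $Z_{j,\ell}$ over the first
> $$n_\ell=\big\lceil\Lambda(J+1)^2(\eta_\ell/\varepsilon^2+1/\varepsilon)\big\rceil$$
> test rows. For $\ell<L$ this requires reading only machine $a$ and the first $k_{\ell+1}$ pivots.
>
> **Output:** $\hat\nu_a=0$ and $\hat\nu_j=g_{j,0}+\sum_{\ell\le L}\bar Z_{j,\ell}$ for $j\in A'$. (Note that $g_{j,0}$ is a constant.)

*Figure 1.* Estimation of the differences $\mu_j-\mu_a$.

To *read* $X_{j,s}$, a policy plays machine $j$ until it has been played at least $s$ times. Entries already revealed cost nothing. The policy PIVOT of figure 2 combines ESTIMATE with phased elimination and repeated squaring of the horizon (Even-Dar, Mannor, & Mansour, 2006; Auer & Ortner, 2010). Different phases use different rows. With $b=\lfloor\log_2r\rfloor$, the $i$-th row of phase $r$ is
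$$s(r,i)=2^b\big(2(2^b(i-1)+r-2^b)+1\big).$$
This map is injective and satisfies $s(r,i)\le2r^2i$.

> **Deterministic policy:** PIVOT.
>
> **Loop:** Epoch $q=0,1,\dots$ is interrupted as soon as $N_q=2^{2^q}$ plays have been made overall. It starts with $A=[K]$ and runs phases $r=1,2,\dots$:
> 1. If $|A|=1$, play that machine for the rest of the epoch.
> 2. Otherwise call ESTIMATE$(A,2^{-r},2^{-r}/N_q)$ with training rows $s(r,2i-1)$ and test rows $s(r,2i)$, $i\ge1$.
> 3. Remove from $A$ every $j$ with $\hat\nu_j<\max_{i\in A}\hat\nu_i-2^{1-r}$.

*Figure 2.* The policy PIVOT. Its first $n$ plays take a number of arithmetic operations polynomial in $K$ and $n$.

**Theorem 1.** *Let the rows be i.i.d. with any law $P$ on $[0,1]^K$. Put $A_r=\{j:\Delta_j\le2^{3-r}\}$ and*
$$\Phi_r=2^rV(A_r)+|A_r|\min\big\{2^r,\ 1+(2^rV(A_r))^{1/3}\big\}.$$
*For all $n\ge2$ and all integers $r_0\ge1$, the regret of* PIVOT *satisfies*
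$$R_n\le C(\ln n)(\ln K)^4\sum_{r=1}^{r_0}r^3\Phi_r+n\max_{j\in A_{r_0+1}}\Delta_j .$$

*Remark.* Let $\Delta$ be the least positive gap. The last term vanishes for $r_0=\lceil\log_2(8/\Delta)\rceil$, so the regret is logarithmic uniformly over time. If the best machine is unique, the coefficient of $\ln n$ is at most
$$\frac V\Delta+\sum_{j:\Delta_j>0}\min\Big\{\frac1{\Delta_j},\ 1+\Big(\frac V{\Delta_j}\Big)^{1/3}\Big\},$$
up to a constant and powers of $\ln K$ and $\ln(2/\Delta)$. The coefficient in the bound for UCB1 is $8\sum_j1/\Delta_j$.

Define
$$\rho(n,K,v)=\min\big\{\sqrt{Kn},\ K+K^{3/4}(nv)^{1/4}+\sqrt{nv}\big\}.$$

**Corollary 1.** *In the setting of Theorem 1, $R_n\le C(\ln n)^9\rho(n,K,V)$ for all $n\ge K$.*

We have not tried to reduce the logarithmic factors. The rest of the bound cannot be improved.

**Theorem 2.** *For all $n\ge K\ge2$, all $v\ge0$ and every policy, there is a row law on $[0,1]^K$ with $V\le v$ on which $R_n\ge c\,(\ln K)^{-1/4}\rho(n,K,v)$.*

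For $1\le v\le K$, the minimax regret over the laws with $V\le v$ therefore has three regimes, up to logarithmic factors.

| Horizon | Minimax regret |
|---|---|
| $K\le n\le Kv$ | $\sqrt{Kn}$ |
| $Kv\le n\le K^3/v$ | $K^{3/4}(nv)^{1/4}$ |
| $n\ge K^3/v$ | $\sqrt{nv}$ |

Theorem 2 uses one family of covariance matrices. The next result applies to all of them.

**Theorem 3.** *Let $\Sigma$ be any positive semidefinite $K\times K$ matrix with diagonal entries at most 1, and let $n\ge64K^3$. For every policy, even one that knows $\Sigma$, there is a row law $P$ on $[0,1]^K$ with $\operatorname{Cov}(P)\preceq\Sigma$ on which $R_n\ge c\sqrt{nV_\Sigma/\ln K}$.*

Hence the minimax regret over $\{P:\operatorname{Cov}(P)\preceq\Sigma\}$ is $\sqrt{nV_\Sigma}$, up to logarithmic factors, whenever $n\ge K^3\max\{64,1/V_\Sigma\}$.

On a fixed instance, nonlinear dependence can eventually be learned as well. Let $O$ be the set of optimal machines, and let
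$$\mathcal A(P)=\{Q\text{ on }[0,1]^K:\ Q_O=P_O,\ \max_j\mu_j(Q)>\mu^*\}.$$
An *allocation* is a vector $x=(x_j)_{j\notin O}$ of nonnegative reals. It stands for playing machine $j$ about $x_j\ln n$ times, so that row $u\ln n$ is seen on the set $S(u)=O\cup\{j:x_j>u\}$. Put
$$I(x,Q)=\int_0^\infty D\big(P_{S(u)}\|Q_{S(u)}\big)\,du,$$
$$\mathcal C(P)=\min\Big\{\sum_{j\notin O}\Delta_jx_j:\ I(x,Q)\ge1\text{ for all }Q\in\mathcal A(P)\Big\}.\tag{3}$$
This resembles the program of Graves and Lai (1997). It is not linear in $x$, because the information in a play depends on which other machines have reached the same row.

**Theorem 4.** *Consider the class of tables with i.i.d. rows in $[0,1]^K$.*

*(a) Every policy consistent on this class, even one given $n$ as input, has $\liminf R_n/\ln n\ge\mathcal C(P)$ for every $P$.*

*(b) There is a policy, given $n$ as input, with $R_n/\ln n\to\mathcal C(P)$ for every $P$.*

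*(c) There is a consistent policy, not given $n$, with $R_n/\ln n\to\mathcal C(P)$ for every $P$ at which (3) has a unique minimizer.*

We make no claim of computational efficiency for these two policies.

*Remark.* Data processing gives $I(x,Q)\ge x_jD(P_j\|Q_j)$, so $\mathcal C(P)\le\mathcal C_0$. If $P$ is a product, changing one marginal at a time shows that equality holds and that the minimizer is unique. Thus not knowing that the machines are independent costs nothing in the constant. Section 4 shows that $\mathcal C(P)/\mathcal C_0$ can be arbitrarily small.

The remark of Auer, Cesa-Bianchi, and Fischer also allows dependence between different rows of different columns. In that generality there is nothing to gain, even on the most favorable instance.

**Theorem 5.** *Consider the class of all tables in which each column is i.i.d. in $[0,1]$, with arbitrary dependence between columns. A policy consistent on this class has $\liminf R_n/\ln n\ge\mathcal C_0$ on every table of the class.*

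## 3. Proofs

Theorems 3 and 4 are proved in the appendices. Besides Hoeffding's inequality, we use two standard facts.

**Fact 1** (Bernstein's inequality). *Let $\bar\xi$ be the average of $m$ i.i.d. copies of $\xi$, where $|\xi-\mathbb E\xi|\le b$ and $\operatorname{Var}\xi\le\sigma^2$. Then $\mathbb P\{|\bar\xi-\mathbb E\xi|\ge t\}\le2\exp\big(-mt^2/(2\sigma^2+2bt/3)\big)$.*

**Fact 2** (Vapnik–Chervonenkis; see Anthony & Shawe-Taylor, 1993). *Let $P_m$ be the empirical law of $m$ independent draws from $P$. Let $\mathcal E$ be a class of sets that cuts out at most $N$ subsets from any $2m$ points. With probability at least $1-4Ne^{-m\alpha/4}$, every $E\in\mathcal E$ satisfies $P(E)-P_m(E)\le\sqrt{\alpha P(E)}$, and hence $P(E)\le2P_m(E)+\alpha$.*

We control the greedy ordering through determinants, as is usual for greedy bases (see DeVore, Petrova, & Wojtaszczyk, 2013). In the next two lemmas $v=V(A)$, and $\Gamma_U$ is the covariance matrix of $Y_U=(Y_j)_{j\in U}$, with $\det\Gamma_\emptyset=1$.

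**Lemma 1.** *If $U\subseteq A'$, $|U|=u\ge1$ and $\lambda>0$, then $\det(\Gamma_U+\lambda I)^{1/u}\le e(v/u+\lambda)$.*

**Proof:** Let $W$ be the maximum of $|B|(\det\Gamma_B)^{1/|B|}$ over nonempty $B\subseteq A'$. We claim that $W\le ev$. Suppose that $W>0$, and let $B$ be a maximizer, of size $k$. For $j\in B$, the ratio $\det\Gamma_B/\det\Gamma_{B\setminus j}$ is the residual variance of $Y_j$ after linear regression on $Y_{B\setminus j}$. This equals $h(j,B\cup a)$. By maximality,
$$h(j,B\cup a)\ge\frac Wk\Big(1-\frac1k\Big)^{k-1}\ge\frac W{ek}.$$
Summing over $j\in B$ proves the claim.

For $B\subseteq U$ of size $i\ge1$ we now have $\det\Gamma_B\le(ev/i)^i\le(ev/u)^ie^{u-i}$. Therefore
$$\det(\Gamma_U+\lambda I)=\sum_{B\subseteq U}\lambda^{u-|B|}\det\Gamma_B\le(ev/u+e\lambda)^u.\qquad\square$$

**Lemma 2.** *Let $|A|\ge2$ and $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$,* ESTIMATE *returns $|\hat\nu_j-(\mu_j-\mu_a)|\le\varepsilon$ for all $j\in A$, and it reads initial segments of the training and test columns of total length at most*
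$$C\Lambda(\ln K)^3\Big(v\varepsilon^{-2}+|A|\min\{\varepsilon^{-2},\ \varepsilon^{-1}+v^{1/3}\varepsilon^{-4/3}\}\Big).\tag{4}$$

**Proof:** Since $\eta_0\le2$, training stops with $w\le2\varepsilon^{-2}$. Write $m=\Lambda w$. The first two steps below are applied to every power of two $w$ in this range.

*Step 1: the empirical residuals are small.* Fix $U\subseteq A'$ of size $u\ge1$. Put $M=\Gamma_U+(u/w)I$ and $\tilde Y=Y_U-\mathbb EY_U$. The variable $\xi=\tilde Y^\top M^{-1}\tilde Y$ lies in $[0,4w]$ and has mean at most $u$, so its variance is at most $4wu$. By Fact 1, its training average exceeds $2u$ with probability at most $2e^{-\Lambda u/11}$. There are at most $K^u$ sets of size $u$. So, for $c_0$ large, all these averages are at most $2u$ with probability at least $1-\delta/3$.

Let $G$ be the training average of $\tilde Y\tilde Y^\top$. It dominates the empirical covariance matrix $\hat\Gamma_U$. The arithmetic–geometric mean inequality and Lemma 1 give
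$$(\det\hat\Gamma_U)^{1/u}\le(\det M)^{1/u}\,\frac{\operatorname{tr}(M^{-1}G)}u\le2e\Big(\frac vu+\frac uw\Big).$$
If $U$ consists of the first $u$ pivots, then $\det\hat\Gamma_U=\hat\sigma_0^2\cdots\hat\sigma_{u-1}^2$, and the factors are nonincreasing. Hence $\hat\sigma^2_{u-1}\le6(v/u+u/w)$. Also $\hat\sigma^2_{k_J}=0$. It follows that
$$\eta_\ell\le6v2^{-\ell}+7\cdot2^\ell/w\quad(0\le\ell\le J),\qquad\eta_J=2^J/w.\tag{5}$$

*Step 2: the clipped fits generalize.* Let $\mathcal E_k$ be the class of sets $\{y:|f(y)|>t\}$, where $t\ge0$ and $f$ is an affine function of at most $k+1$ coordinates. Each such set is a union of two halfspaces in those coordinates. By Sauer's lemma, $\mathcal E_k$ cuts out at most $K^{k+1}(2m+1)^{2k+4}$ subsets from $2m$ points. Fact 2 with $\alpha=(k+1)/(4w)$ therefore fails with probability at most
$$4\big[K(5\Lambda/\varepsilon^2)^4e^{-\Lambda/16}\big]^{k+1}.$$
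For $c_0$ large, the sum over $k$ and $w$ is at most $\delta/3$.

Suppose that no failure occurs, and let $f$ be the unclipped residual of $Y_j$ on $k_\ell$ pivots. Then $(Y_j-g_{j,\ell})^2\le\min\{f^2,4\}$. For a fresh row we obtain
$$\mathbb E(Y_j-g_{j,\ell})^2\le\int_0^4P(f^2>t)\,dt\le2\hat\sigma^2_{k_\ell}+\frac{k_\ell+1}w\le2\eta_\ell.\tag{6}$$

*Step 3: accuracy.* Condition on training rows for which (5) and (6) hold. By telescoping,
$$\mu_j-\mu_a=g_{j,0}+\sum_{\ell\le L}\mathbb EZ_{j,\ell}.$$
We have $|Z_{j,\ell}|\le2$. Since $\eta_{\ell+1}\le2\eta_\ell$, (6) gives $\mathbb EZ_{j,\ell}^2\le12\eta_\ell$. By Fact 1 and the choice of $n_\ell$,
$$\mathbb P\Big\{|\bar Z_{j,\ell}-\mathbb EZ_{j,\ell}|>\frac\varepsilon{J+1}\Big\}\le2e^{-\Lambda/24}.$$
A union bound over $j$ and $\ell$ gives the required accuracy, except with probability $\delta/3$.

*Step 4: cost.* For a given $w$, take the least $\ell\le J$ with $2^\ell\ge\sqrt{vw}$, or $\ell=J$ if there is none. By (5), $\eta_\ell\le C(\sqrt{v/w}+1/w)$. Thus the final value of $w$ satisfies
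$$w\le C\min\{\varepsilon^{-2},\ \varepsilon^{-1}+v^{1/3}\varepsilon^{-4/3}\}.\tag{7}$$

The stopping rule gives $2^\ell/w\le\eta_L\le2w\varepsilon^2$ for all $\ell\le L$. In particular $1/\varepsilon\le2w$. Using (5) again,
$$n_L\le C\Lambda J^2w,\qquad n_\ell\le C\Lambda J^2(v2^{-\ell}\varepsilon^{-2}+w)\quad(\ell<L).$$
Training reads $|A|\Lambda w$ entries. Level $L$ reads $|A|$ columns, and level $\ell<L$ reads at most $2^{\ell+1}$ columns. As $2^J<2|A|$, the total is at most $C\Lambda J^2(Jv\varepsilon^{-2}+|A|w)$. Together with (7), this gives (4). $\square$

**Proof of Theorem 1:** Fix an epoch $q$, and imagine its phases running without interruption. The actual epoch is an initial part of this run. The set $A$ at the start of phase $r$ depends only on the rows of earlier phases, so Lemma 2 applies conditionally on it. Hence all calls succeed with probability at least $1-1/N_q$. The complementary event contributes at most 1 to the expected regret of the epoch.

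Suppose that all calls succeed. Then optimal machines are never removed, and every survivor of phase $r$ has gap at most $4\cdot2^{-r}$. Thus $A\subseteq A_r$ in phase $r$, and each play of that phase costs at most $2^{3-r}$.

Since $s(r,i)\le2r^2i$, the number of plays in the phase is at most $4r^2$ times (4). Moreover $\Lambda\le Cr\ln K\ln N_q$. So the regret of the phase is at most $C(\ln N_q)(\ln K)^4r^3\Phi_r$. A play in a phase after $r_0$ costs at most $\max_{j\in A_{r_0+1}}\Delta_j$, and plays with $|A|=1$ cost nothing.

Finally, the sum of $\ln N_q$ over the epochs that meet the first $n$ plays is at most $4\ln n$. The failure terms are absorbed because $\Phi_1\ge1$. $\square$

**Proof of Corollary 1:** Write $\rho=\rho(n,K,V)$, so that $K\le\rho\le n$. Take the least $r_0\ge1$ with $2^{-r_0}\le\rho/n$. Then $2^{r_0}\le2n/\rho$, and the last term of Theorem 1 is at most $4\rho$.

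Let $r\le r_0$. If $\rho=\sqrt{Kn}$, then $V\le K$ gives $\Phi_r\le2K2^r\le4\rho$. Otherwise $nV\le\rho^2$ and $K^3nV\le\rho^4$, so
$$\Phi_r\le2nV/\rho+K+(2K^3nV/\rho)^{1/3}\le5\rho .$$
Since $r_0\le C\ln n$ and $K\le n$, the bound follows. $\square$

**Proof of Theorem 2:** First let one uniformly chosen machine always pay 1 and the others always pay 0. Then $V=0$. The good machine is missed in the first $\lfloor K/2\rfloor$ plays with probability at least $1/2$. So some such instance has regret at least $K/6$.

Next let $p\in(0,1]$ satisfy $np\ge K$, and put
$$\gamma=\tfrac18\sqrt{K/(np)},\qquad k=\lceil8\gamma^{-2}\ln(16K)\rceil .$$
Each row has type $0$ with probability $1-p$, and each of the types $1,\dots,k$ with probability $p/k$. All machines pay 0 on type 0. Machine $j$ pays $b_{j,y}\in\{0,1\}$ on type $y\ge1$. Whatever the array $b$, the covariance has rank at most $k$, so (2) gives
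$$V\le p\min\{K,k+1\}\le p\min\{K,\ C_1(np/K)\ln K\}\tag{8}$$
for an absolute constant $C_1\ge2$.

Under $\mathbb P_0$, let the entries of $b$ be independent fair coins. Under $\mathbb P_j$, let the coins of machine $j$ have mean $1/2+\gamma$ instead. We may reveal all row types to the policy in advance.

Let $N(t)$ count the nonzero types among the first $t$ rows. The process $e^{N(t)-2pt}$ is a supermartingale, so the maximal inequality gives $\mathbb E\sup_t(N(t)-2pt)\le1$. The expected number of coins of machine $j$ uncovered under $\mathbb P_0$ is therefore at most $2p\,\mathbb E_0T_j(n)+1$. The average of this over $j$ is at most $3np/K$.

Each uncovered coin of machine $j$ adds $-\frac12\ln(1-4\gamma^2)\le8\gamma^2/3$ to the divergence between the laws of the history under $\mathbb P_0$ and $\mathbb P_j$. The average divergence is thus at most $1/8$. Pinsker's and Jensen's inequalities give
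$$\frac1K\sum_j\mathbb E_jT_j(n)\le\frac nK+\frac n4\le\frac{3n}4 .$$

By Hoeffding's inequality, with probability at least $7/8$ all the averages $k^{-1}\sum_yb_{i,y}$ are within $\gamma/4$ of their expectations. Under $\mathbb P_j$, every machine other than $j$ then has gap at least $p\gamma/2$. Hence some array $b$ gives regret at least
$$\frac{p\gamma}2\Big(\frac n4-\frac n8\Big)=\frac{\sqrt{nKp}}{128}.$$

Now choose
$$p=\min\Big\{1,\ \max\Big\{\frac vK,\ \sqrt{\frac{vK}{C_1n\ln K}}\Big\}\Big\}.$$
If $np\ge K$, then (8) gives $V\le v$. If $np<K$, then $\sqrt{nKp}<K$ and the first construction suffices. In both cases some law with $V\le v$ has regret at least $c\max\{K,\sqrt{nKp}\}$. This is at least $c(\ln K)^{-1/4}\rho(n,K,v)$. $\square$

**Proof of Theorem 5:** Let $\mathbb P$ be the law of the table. Fix a suboptimal machine $j$, a law $Q_j$ with mean above $\mu^*$ and $d=D(P_j\|Q_j)<\infty$, and $\zeta\in(0,1)$. Let $Z$ consist of all the other columns, and let $Y^m$ consist of the first $m$ entries of column $j$. Let $E_m$ be the event
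$$\sum_{s\le m}\ln\frac{dP_j}{dQ_j}(X_{j,s})\le m(d+\zeta).$$
By the law of large numbers, $\mathbb P(E_m)\to1$.

Consider the measure $\nu_m=e^{-m(d+\zeta)}\,\mathbb P\{(Z,Y^m)\in\cdot\,,\ E_m\}$. Its first marginal is at most the law of $Z$, and its second is at most $Q_j^{\otimes m}$. Add to $\nu_m$ the product of the two deficits, divided by their common mass. The result is a coupling of the law of $Z$ with $Q_j^{\otimes m}$ that dominates $\nu_m$.

Complete column $j$ with independent draws from $Q_j$, and call the resulting law $\mathbb Q_m$. Put $\mathbb Q=\sum_{m\ge1}\mathbb Q_m/(m(m+1))$. Under $\mathbb Q$ each column is i.i.d., and $j$ is the only optimal machine.

The event $F=\{T_j(n)\le m\}$ is determined by $Z$, $Y^m$ and the policy's own randomness. Therefore
$$\mathbb P(F\cap E_m)\le m(m+1)e^{m(d+\zeta)}\,\mathbb Q(F).$$
Take $m=\lfloor(1-\zeta)(\ln n)/(d+\zeta)\rfloor$. Consistency on $\mathbb Q$ gives $\mathbb Q(F)\le n^{-1+o(1)}$, so $\mathbb P(F)\to0$. Thus $\liminf\mathbb ET_j(n)/\ln n\ge(1-\zeta)/(d+\zeta)$. Let $\zeta\to0$, optimize over $Q_j$, and sum over $j$ with weights $\Delta_j$. $\square$

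## 4. Examples

*Dependence that pairs do not reveal.* For a suitable $d=O(\ln K)$ there are $K$ words $b_j\in\{-1,1\}^d$ with zero sum and pairwise Hamming distance at least $d/4$. Let $X_j=\mu_j+b_{j,y}/4$, where $y$ is uniform on $[d]$ and $\mu_j\in[1/4,3/4]$.

Every pairwise variance is at least $1/16$, so bounds built from these variances have the same order as for independent machines. Yet $V=O(\ln K)$ by (2). If $K-1$ machines have gap $\Delta$, the coefficient of $\ln n$ falls from $K/\Delta$ to at most $1/\Delta+K/\Delta^{1/3}$, up to logarithmic factors. For $n\ge K^3$, the regret is at most $\sqrt n$ up to logarithmic factors, whatever the gaps.

*Bernoulli machines with a common seed.* Let $X_j=1$ if $U\le\mu_j$ and $X_j=0$ otherwise, where $U$ is uniform on $[0,1]$. Let $i$ be optimal and put $f=1+X_i-X_j$. If $Q\in\mathcal A(P)$ and $\mu_j(Q)>\mu^*$, then $\mathbb E_Qf\le1$. Hence
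$$D(P_{\{i,j\}}\|Q_{\{i,j\}})\ge\mathbb E_P\ln f=\Delta_j\ln2 .$$
So $x_j=1/(\Delta_j\ln2)$ is feasible in (3), and $\mathcal C(P)\le(K-1)/\ln2$ whatever the gaps. In contrast, for fixed $\mu^*\in(0,1)$, the constant $\mathcal C_0$ tends to infinity as a gap tends to zero.

## 5. Conclusions

With i.i.d. rows and bounded rewards, dependence between machines can be learned and used. The number of machines is eventually replaced by $V$, after an intermediate regime that no policy avoids in the worst case. On a fixed instance, the Lai–Robbins constant is replaced by (3). Theorem 5 gives the price: a policy that improves on (1) anywhere loses the tolerance of arbitrary dependence that UCB1 enjoys.

Two questions remain open. One is the size of the logarithmic factors between Corollary 1 and Theorem 2. The other is whether uniqueness can be dropped from Theorem 4(c). The difficulty there is that a policy alternating between two optimal allocations pays for their coordinatewise maximum.

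## Appendix A: Proof of Theorem 3

Write $V=V_\Sigma$, so that $V\le4K$, and assume $V>0$. Choose $a_j\in\mathbb R^K$ with $\langle a_i,a_j\rangle=\Sigma_{ij}$.

*A smooth bounded noise.* Let $\varphi$ be the standard normal density on $\mathbb R^K$. Put $t=\sqrt{2\ln(4K)}$ and
$$\chi(z)=\min\big\{1,\ (t+1-\max_j|\langle a_j,z\rangle|)_+\big\}.$$
This function is 1-Lipschitz, and $\int\chi^2\varphi\ge1-2Ke^{-t^2/2}=1/2$. Let $\xi$ have density $\psi^2$, where $\psi$ is a positive multiple of $\chi\sqrt\varphi$. The density is symmetric and at most $2\varphi$, so $\mathbb E\xi=0$ and $\operatorname{Cov}\xi\preceq2I$.

For a unit vector $u$ we have $|\partial_u\psi|\le\sqrt{2\varphi}\,(1+|\langle u,z\rangle|/2)$ almost everywhere, so $\|\partial_u\psi\|_2\le3$. It follows that $\|\psi(\cdot-\theta)-\psi(\cdot-\theta')\|_2\le3|\theta-\theta'|$. This Hellinger distance bounds the total variation distance, and its square is subadditive over products. Hence, for $m$ independent copies,
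$$\mathrm{TV}\big((\xi+\theta)^{\otimes m},(\xi+\theta')^{\otimes m}\big)\le3\sqrt m\,|\theta-\theta'|.\tag{9}$$

Put $\kappa=1/(8(t+1))$. Given $G\subseteq[K]$, let $b_j=3/4$ for $j\in G$ and $b_j=1/4$ otherwise. For $|\theta|\le1$, let $P_\theta$ be the law of
$$X_j=b_j+\kappa\langle a_j,\xi+\theta\rangle,\qquad j\in[K].$$
It is supported on $[0,1]^K$, and its covariance is at most $2\kappa^2\Sigma\preceq\Sigma$. Machines outside $G$ have gap at least $1/4$. It suffices to find a nonempty $G$ and a $\theta$ giving regret at least $c\kappa\sqrt{nV}$.

Let $S$ attain the maximum defining $V$, and write $h_j=h(j,S)$.

*Case 1: $h_j\ge V/32$ for some $j$.* Take any $i\in S\setminus j$, so that $|a_j-a_i|^2\ge V/32$. Let $G=\{i,j\}$, and let $\theta$ have length $1/(12\sqrt n)$ and direction $a_j-a_i$. Put $g=\kappa|a_j-a_i|/(12\sqrt n)$.

Under $P_\theta$ every machine other than $j$ has gap at least $g$. Under $P_{-\theta}$ machine $j$ has gap $g$. By (9), the two expectations of $T_j(n)$ differ by at most $n/2$. So the two regrets add up to at least $gn/2\ge c\kappa\sqrt{nV}$.

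*Case 2: $h_j<V/32$ for all $j$.* Let $S'=\{j\in S:h_j\ge V/(4K)\}$. Let $o=\sum_{i\in S'}\lambda_ia_i$, with $\sum_i\lambda_i=1$, be the point of the affine hull of $\{a_i:i\in S'\}$ nearest to the origin. Choose $j_0\in S'$ maximizing $|\lambda_i|\sqrt{h_i}$, and put $G=S'\setminus j_0$. Then $\sum_{j\in G}h_j\ge V/2$.

We claim that, for $j\in G$, the distance from $a_j$ to the linear span of $\{a_i:i\in G\setminus j\}$ is at least $\sqrt{h_j}/2$. Take $\beta\in\mathbb R^{S'}$ with $\beta_j=1$ and $\beta_{j_0}=0$. Put $\tau=\sum_i\beta_i$ and $\beta'=\beta-\tau\lambda$. The entries of $\beta'$ sum to zero. Therefore $\sum_i\beta_i'a_i$ is orthogonal to $o$, and its length is at least $|\beta_l'|\sqrt{h_l}$ for every $l\in S'$. Using $l=j$ and $l=j_0$,
$$\Big|\sum_i\beta_ia_i\Big|\ge\Big|\sum_i\beta_i'a_i\Big|\ge\sqrt{h_j}\max\{|1-\tau\lambda_j|,|\tau\lambda_j|\}\ge\frac{\sqrt{h_j}}2 .$$
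This proves the claim. So there is a unit vector $u_j$, orthogonal to $a_i$ for all $i\in G\setminus j$, with $\langle a_j,u_j\rangle\ge\sqrt{h_j}/2$.

Under $P_0$, some $j\in G$ has $\mathbb ET_j(n)\le2nh_j/V$. Put $m=16nh_j/V$, so that $4n/K\le m\le n/2$. Let $T'$ count the plays outside $G$, each of which costs $1/2$ under $P_0$. We may assume that the regret on $P_0$ is at most $\sqrt{nV}$, since otherwise we are done. Then $\mathbb ET'\le4\sqrt{nK}$. By Markov's inequality and $n\ge64K^3$, the event
$$F=\{T_j(n)\le m,\ T'\le m\}$$
has probability at least $3/4$ under $P_0$.

Let $\theta=u_j/(12\sqrt m)$. The event $F$ is determined by the first $\lfloor m\rfloor$ rows, the later entries of the columns in $G\setminus j$, and the policy's randomness. The law of these later entries is the same under $P_0$ and $P_\theta$. By (9), $F$ has probability at least $1/2$ under $P_\theta$.

Under $P_\theta$, every machine other than $j$ has gap at least $\kappa\sqrt{h_j}/(24\sqrt m)=\kappa\sqrt{V/n}/96$. On $F$ these machines receive at least $n/2$ plays. The regret is therefore at least $\kappa\sqrt{nV}/384$. $\square$

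## Appendix B: Proof of Theorem 4

We may assume that $O\ne[K]$. Implied constants in this appendix may depend on $P$ and $K$.

If $Q\in\mathcal A(P)$, then $(1-\zeta)Q+\zeta P\in\mathcal A(P)$ for small $\zeta>0$. By convexity, this replacement does not increase $I(x,Q)$. So feasibility in (3) need only be checked on the set $\mathcal A'$ of those $Q\in\mathcal A(P)$ for which $dP/dQ$ exists and is bounded.

For such $Q$, the function $I(\cdot,Q)$ is continuous. The feasible set is therefore closed. It contains $x_j=1/(2\Delta_j^2)$ by Pinsker's inequality, so the minimum in (3) is attained.

**Part (a).** Let $0<z<\mathcal C(P)$ and $\mathcal X=\{x\ge0:\sum_j\Delta_jx_j\le z\}$. No point of this compact set is feasible. Hence there are $\beta<1$ and finitely many $Q\in\mathcal A'$ such that every $x\in\mathcal X$ has $I(x,Q)<\beta$ for one of them.

Put $x(n)=(T_j(n)/\ln n)_{j\notin O}$. For each of these $Q$ we show that the event
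$$E=\{x(n)\in\mathcal X,\ I(x(n),Q)<\beta\}$$
has probability tending to 0 under $P$. It follows that $\sum_j\Delta_jT_j(n)>z\ln n$ with probability tending to 1, which proves (a).

Fix an integer vector $t$. The event $\{T_j(n)=t_j\text{ for all }j\notin O\}$ is determined by the policy's randomness, the first $n$ entries of the columns in $O$, and the first $t_j$ entries of each other column $j$. The log-likelihood ratio of these data is
$$L_t=\sum_s\ell_{S_s}(X_s),\qquad S_s=O\cup\{j:t_j\ge s\},\quad\ell_S=\ln\frac{dP_S}{dQ_S}.$$
Here $\ell_O=0$ and $\mathbb E_PL_t=I(t,Q)=I(t/\ln n,Q)\ln n$.

If $t/\ln n\in\mathcal X$, the rows with a given $S_s\ne O$ form an interval within the first $O(\ln n)$ rows. Apply the strong law of large numbers to the partial sums of each $\ell_S$. It gives $L_t-\mathbb E_PL_t=o(\ln n)$ almost surely, uniformly over such $t$.

So, with probability tending to 1, $L_t\le\frac{1+\beta}2\ln n$ for all $t$ compatible with $E$. Changing measure for each $t$ and summing, we get
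$$\mathbb P_P(E)\le o(1)+n^{(1+\beta)/2}\,\mathbb P_Q(E).$$
On $E$ the machines of $O$ receive $n-O(\ln n)$ plays, and they are suboptimal under $Q$. Consistency gives $\mathbb P_Q(E)\le n^{-1+o(1)}$, as required.

**Parts (b) and (c).** The policies guess the optimal set, verify the guess, and fall back on a safe rule if verification fails. This scheme was used for linear bandits by Lattimore and Szepesvári (2017). Our verification rests on the duality between divergences and test statistics of expectation at most one (compare Grünwald, de Heide, & Koolen, 2024).

**Fact 3** (see Dupuis & Ellis, 1997, Lemma 1.4.3). *For laws on a compact metric space,*
$$D(P\|Q)=\sup_g\{\mathbb E_Pg-\ln\mathbb E_Qe^g\}=\sup_g\{\mathbb E_Pg+1-\mathbb E_Qe^g\},$$
*where $g$ ranges over continuous functions. In particular, $D(P\|\cdot)$ is weakly lower semicontinuous.*

The second formula follows from the first by optimizing an additive constant in $g$.

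A *plan* $\pi$ consists of:

- a chain $\emptyset\ne S_0\subsetneq\dots\subsetneq S_m\subseteq[K]$;
- positive rational weights $w_0,\dots,w_m$;
- for each $j\notin S_0$ and each $k\le m$, a polynomial $g_{j,k}$ with rational coefficients in the coordinates of $S_k$.

There are countably many plans, and we fix an enumeration. For $j\notin S_0$ put $H_j=\{Q:\mu_j(Q)\ge\mu_{\min S_0}(Q)\}$ and
$$x^\pi_j=\sum_{k:\,j\in S_k}w_k,\qquad\Psi_j(P)=\sum_kw_k\mathbb E_Pg_{j,k}-\max_{Q\in H_j}\sum_kw_k\ln\mathbb E_Qe^{g_{j,k}} .$$
The *cost* of the plan is $\sum_{j\notin S_0}\Delta_jx_j^\pi$. If $S_0=O$ and $\Psi_j(P)\ge1$ for all $j\notin O$, then $x^\pi$ is feasible in (3), by Fact 3. The next lemma is a converse.

**Lemma 3.** *For every $\epsilon>0$ there is a plan with $S_0=O$, cost at most $\mathcal C(P)+\epsilon$, and $\Psi_j(P)>1$ for all $j\notin O$.*

**Proof:** The function $I(\cdot,Q)$ is homogeneous and nondecreasing. By slightly enlarging a minimizer of (3), we get $\zeta>0$ and a positive rational allocation $x$ with cost at most $\mathcal C(P)+\epsilon$ and $I(x,Q)\ge1+2\zeta$ on $\mathcal A(P)$.

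This inequality also holds if $Q_O=P_O$ and $\mu_j(Q)=\mu^*$ for some $j\notin O$. If $\mu^*=1$, it holds because $D(P_j\|Q_j)=\infty$. If $\mu^*<1$, mix into $Q$, with weight $\alpha$, a law that has marginal $P_O$ and $X_j=1$. The mixture is in $\mathcal A(P)$, and each divergence grows by at most $-\ln(1-\alpha)$. Now let $\alpha\to0$.

Let $y_1>\dots>y_m$ be the distinct entries of $x$, and put $y_{m+1}=0$. Set $S_0=O$, and for $k\ge1$ set $S_k=O\cup\{j:x_j\ge y_k\}$ and $w_k=y_k-y_{k+1}$. For an integer $w_0\ge1$ let
$$F_{w_0}(Q)=\sum_{k=0}^mw_kD(P_{S_k}\|Q_{S_k}).$$
The sets $\{Q\in H_j:F_{w_0}(Q)\le1+\zeta\}$ are weakly compact and decrease with $w_0$. A law in all of them would have $Q_O=P_O$, $\mu_j(Q)\ge\mu^*$ and $I(x,Q)\le1+\zeta$, which is impossible. So, for some $w_0$, we have $F_{w_0}>1+\zeta$ on every $H_j$.

The expression $\sum_kw_k(\mathbb E_Pg_k+1-\mathbb E_Qe^{g_k})$ is affine and continuous in $Q$, which ranges over the compact convex set $H_j$. It is concave and continuous in $(g_k)$ for the uniform norm. By Fact 3 and the minimax theorem of Sion (1958), there are continuous $g_{j,k}$ for which its minimum over $H_j$ exceeds 1. This remains true after a close enough uniform approximation by rational polynomials. Since $\ln y\le y-1$, we obtain $\Psi_j(P)>1$. $\square$

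Let $\Pi_q$ consist of those among the first $q$ plans whose weights, and whose polynomials in the uniform norm, are at most $\ln q$. The following routine has an integer parameter $q$ and is run only while the overall number of plays is at most $e^q$.

1. *Guess.* Read the first $\lceil\sqrt q\rceil$ rows in full, and let $\hat P$ be their empirical law. Let $\hat O$ be the set of machines with empirical gap at most $q^{-1/8}$. Consider the plans in $\Pi_q$ with $S_0=\hat O$ and $\Psi_j(\hat P)\ge1+2q^{-1/8}$ for all $j\notin\hat O$. Choose one of least empirical cost. If there is none, go to step 3.

2. *Verify.* For $k=m,\dots,0$ in this order, read the machines of $S_k$ on the next block of $n_k=\lceil w_kq\rceil$ rows. Accept if, for all $j\notin\hat O$,
$$\sum_k\ \sum_{s\in\text{block }k}g_{j,k}(X_s)\ \ge\ q+\max_{Q\in H_j}\sum_kn_k\ln\mathbb E_Qe^{g_{j,k}} .\tag{10}$$

3. *Eliminate.* Let $A=\hat O$ if a plan was accepted, and $A=[K]$ otherwise. For $s=1,2,\dots$, read row $s$ of the machines in $A$. Remove those whose average over the first $s$ rows is more than $2\sqrt{2q/s}$ below the largest such average in $A$.

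*The typical run.* Call the guess *accurate* if all gaps, and the costs and values $\Psi_j$ of all plans in $\Pi_q$, are estimated within $q^{-1/8}$. By Hoeffding's inequality, this fails with probability at most $O(q)\exp(-\Omega(q^{1/4}/\ln^4q))=O(q^{-3})$.

For large $q$, an accurate guess has $\hat O=O$, and any fixed plan from Lemma 3 is eligible. The chosen plan then has cost at most $\mathcal C(P)+o(1)$, and $\Psi_j(P)\ge1+q^{-1/8}$ for all $j\notin O$. In particular $x^\pi$ is feasible.

Given such a guess, the mean of the left side of (10) exceeds the right side by at least $q^{7/8}-2K\ln q$. The left side has $O(q\ln q)$ independent terms, each bounded by $\ln q$ in absolute value. By Hoeffding's inequality, the plan is rejected with probability $O(q^{-3})$.

Call the run *good* if the guess is accurate and a plan is accepted. In a good run with $q$ large, step 3 causes no regret, and machine $j\notin O$ is read only to depth $x_j^\pi q+O(\sqrt q)$.

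*The other runs.* Steps 1 and 2 always take $O(q\ln q)$ plays. Except with probability $2Ke^{-3q}$, all averages over $s\le e^q$ initial rows are within $\sqrt{2q/s}$ of their means. In that case step 3 causes regret $O(q)$, provided that it starts with an optimal machine in $A$.

This proviso fails only if $\hat O\cap O=\emptyset$ and the plan is accepted. The first event has probability $O(q^{-3})$. Given such a guess, $P\in H_j$ for any $j\in O$. The rows of step 2 are independent of the guess, so Markov's inequality shows that (10) holds for this $j$ with conditional probability at most $e^{-q}$.

The expected regret incurred on runs that are not good is therefore at most
$$O(q^{-3})\cdot O(q\ln q)+e^q\big(2Ke^{-3q}+O(q^{-3})e^{-q}\big)=O(q^{-2}\ln q).\tag{11}$$

For (b), run the routine once with $q=\lceil\ln n\rceil$. Its regret is at most $(\mathcal C(P)+o(1))\ln n$. The policy is therefore consistent, and (a) gives the limit.

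For (c), run the routine for $q=1,2,\dots$ in turn on the same table, interrupting run $q$ when $\lfloor e^q\rfloor$ plays have been made overall. By (11), runs that are not good cause bounded expected regret in total. A good run causes regret $O(q)$, so the policy is consistent.

Suppose that (3) has a unique minimizer $x^*$. By compactness, feasible allocations whose cost tends to $\mathcal C(P)$ converge to $x^*$. Hence the good runs with $q\le\lceil\ln n\rceil$ never read machine $j\notin O$ beyond depth $(x_j^*+o(1))\ln n$. Each entry is paid for only once, so together they cause regret at most $(\mathcal C(P)+o(1))\ln n$. Part (a) again gives the limit. $\square$
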